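# First order transitions in soft-committee machines with general activation functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Off-line learning of a matching rule by a soft-committee machine with $K$ hidden units is analysed rigorously in the limit of high training temperature. The free energy is minimized over all overlap matrices, without the customary site-symmetric ansatz. For every $K\ge3$ we prove that the permutation symmetry of the hidden units is broken by a jump of the order parameters. This holds for every activation function which has a linear component and is not a polynomial of degree at most two. It includes the rectified linear unit (ReLU), whose transition has been reported to be continuous. Large ReLU networks are treated in detail. Here site symmetry fails: only some of the units specialize at first, and the learning curve has a number of discontinuities which diverges with $K$.

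&nbsp;

Learning from a fixed set of examples can be described by a Gibbs ensemble of networks, with the training error as energy [1,2]. In layered networks the hidden units are interchangeable. This symmetry is broken spontaneously once enough examples are available, and the order of the transition is a basic property of the learning process.

Following work on large committees [3], Biehl, Schlösser and Ahr [4] studied finite soft-committee machines with activation $\mathrm{erf}(x/\sqrt2)$ at high temperature. They assumed site symmetry, which leaves three order parameters, and minimized the free energy numerically. They found a second order transition for $K=2$ and a first order transition for $K\ge3$. Finite temperatures were treated for $K\to\infty$ in [5].

Later work, with the same or a similar reduction, concluded that the order depends on the activation function [6–8]. In particular, Oostwal, Straat and Biehl [6] report a continuous transition in ReLU networks for all $K$. The rigorous results of [9] concern Bayes-optimal learning, which is a different ensemble.

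In this Letter we prove, without any ansatz, that the discontinuity for $K\ge3$ is essentially independent of the activation function. This corrects the conclusion of [6] for every finite $K\geq 3$. We also show that the ansatz itself fails in large ReLU networks.

The starting point is Landau's observation that a cubic invariant precludes a continuous transition, familiar from the Potts model [10]. The special symmetry of $K=2$ was already noted in [4]. Splitting the Hessian according to the permutation symmetry is also standard; see [11] for its use in student–teacher problems. The main task is to exclude a continuous instability in every symmetry-breaking direction, for an arbitrary activation.

The student has weights $\mathbf J_i\in\mathbb R^N$ with $\mathbf J_i^2=N$ and output

$$\sigma(\boldsymbol\xi)=\frac1{\sqrt K}\sum_{i=1}^K g\big(\mathbf J_i\cdot\boldsymbol\xi/\sqrt N\big).\tag{1}$$

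The rule $\sigma^*$ has the same form, with weights satisfying $\mathbf B_i\cdot\mathbf B_j=N\delta_{ij}$. Inputs are standard Gaussian. The training error $\varepsilon_t$ is the mean of $(\sigma-\sigma^*)^2/2$ over $P$ independent examples, and the generalization error $\varepsilon_g$ is its expectation.

For standard Gaussians $x,y$ with correlation $\rho$, the Hermite expansion of a square integrable $g$ gives (cf. [7])

$$\phi(\rho)=\langle g(x)g(y)\rangle=\sum_{k\ge0}c_k\rho^k,\qquad c_k\ge0,\quad \sum_k c_k<\infty.\tag{2}$$

In terms of $Q_{ij}=\mathbf J_i\cdot\mathbf J_j/N$ and $R_{ij}=\mathbf J_i\cdot\mathbf B_j/N$,

$$E:=2K\varepsilon_g=\sum_{i,j}\big[\phi(Q_{ij})-2\phi(R_{ij})+\phi(\delta_{ij})\big]=\sum_{k\ge1}\frac{c_k}{N^k}\Big|\sum_i\mathbf J_i^{\otimes k}-\sum_j\mathbf B_j^{\otimes k}\Big|^2.\tag{3}$$

All norms $|\cdot|$ are Euclidean (Frobenius) norms.

A *state* is a pair $z=(Q,R)$ with $Q=Q^T$, $Q_{ii}=1$ and $M=Q-RR^T$ positive definite. An *equilibrium state* is a global minimizer of

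$$F_\alpha(z)=\alpha E(z)-\ln\det M.\tag{4}$$

This is twice the free energy of [4], before any ansatz is made.

For Lipschitz $g$ the name is justified as follows. Consider the Gibbs weight $e^{-\beta P\varepsilon_t}$ at fixed $K$, with $N\to\infty$, $\beta\to0$ and $\beta P/(NK)\to\alpha>0$. Then $P/N\to\infty$. With probability tending to one the input matrix has operator norm $O(\sqrt P)$. Hence $\sqrt{\varepsilon_t}$, like $\sqrt{\varepsilon_g}$, is $O(1)$-Lipschitz in the vectors $\mathbf J_i/\sqrt N$. Bernstein's inequality [12] on a net of $e^{O(N)}$ points then gives $\sup|\varepsilon_t-\varepsilon_g|\to0$ in probability. Under the uniform measure, $z$ has a density proportional to $(\det M)^{(N-2K-1)/2}$, by the Wishart formula. Laplace's method shows that the Gibbs distribution of $z$ concentrates on the minimizers of (4).

Let $\mathbf 1=(1,\dots,1)^T$, $e=\mathbf 1/\sqrt K$ and $\Pi=I-ee^T$. A state is *symmetric* if it is invariant under separate permutations of student and teacher units. This means $R_{ij}=S$ for all $i,j$ and $Q_{ij}=C$ for $i\ne j$. The *site-symmetric* states of [4] allow in addition a different common value on the diagonal of $R$. A state is *specialized* if $R\Pi\ne0$, that is, if some student unit distinguishes between teacher units.

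**Theorem 1.** *Let $K\ge3$, $c_1>0$, and $c_k>0$ for some $k\ge3$. There is $\delta=\delta(K,g)>0$ with the following properties.*

*(a) For every $\alpha\ge0$, each equilibrium state is either symmetric or at distance at least $\delta$ from all symmetric states.*

*(b) The value $\alpha_c=\inf\{\alpha:\text{no equilibrium state is symmetric}\}$ is positive and finite. Symmetric and non-symmetric equilibrium states coexist at $\alpha_c$. A symmetric local minimum of $F_\alpha$ persists on an interval beyond $\alpha_c$.*

*(c) If $g(x)-g(-x)$ is linear, every non-symmetric equilibrium state is specialized, with $|R\Pi|\ge\delta$.*

The hypotheses hold for every monotone, non-affine, square integrable $g$. Part (c) covers ReLU, leaky ReLU, softplus, GELU and SiLU.

We begin with an exact expansion. Put $\psi=\alpha\phi$. The critical points of (4) satisfy

$$(M^{-1})_{ij}=\psi'(Q_{ij})\quad(i\ne j),\qquad (M^{-1}R)_{ij}=\psi'(R_{ij}).\tag{5}$$

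Let $z^0$ be critical and $z$ arbitrary. Set $q=Q-Q^0$, $Y=R-R^0$ and $D=(M^0)^{-1/2}(M-M^0)(M^0)^{-1/2}$. Define $h(u)=u-\ln(1+u)$ and $\Lambda(u,v)=\psi(u)-\psi(v)-\psi'(v)(u-v)$. The entropic term of (4) changes by $\operatorname{tr}h(D)-\operatorname{tr}D$, and (5) cancels all terms linear in $(q,Y)$. Thus

$$F_\alpha(z)-F_\alpha(z^0)=\sum_{i\ne j}\Lambda(Q_{ij},Q^0_{ij})-2\sum_{i,j}\Lambda(R_{ij},R^0_{ij})+\operatorname{tr}Y^T(M^0)^{-1}Y+\operatorname{tr}h(D).\tag{6}$$

In a symmetric state write $m=KS$. Then $M=\mu_0ee^T+\mu_1\Pi$ with $\mu_0=1+(K-1)C-m^2$ and $\mu_1=1-C$, and (5) reads

$$\psi'(S)=S/\mu_0,\qquad K\psi'(C)=1/\mu_0-1/\mu_1.\tag{7}$$

For $\alpha>0$ this implies $\psi'(C)>0$ and $\mu_0<\mu_1$. Indeed, the first inequality is clear if $C\ge0$, and the second if $C<0$.

Now fix a symmetric equilibrium state with $\alpha>0$. It has $S>0$: the value $S=0$ violates (7), and reversing a negative $S$ lowers $E$ without changing $M$. We show in three steps that its Hessian is positive definite in all symmetry-breaking directions.

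The first step is to prove that $C\ge-S$. Suppose that $C=-c$ with $c=S+\ell$ and $\ell>0$, and write $\bar K=K-1$. We construct a state with more entropy and no more energy:

$$Q'_{ij}=-S\ \ (i\neq j),\qquad R'=\Delta\Pi+m'ee^T,\qquad m'=m+\bar K\ell/2,\quad \Delta=\ell\sqrt{K+1}/2.$$

The eigenvalues of $M'$ are $\mu_0'=1-\bar KS-m'^2$ and $\mu_1'=1+S-\Delta^2$. Since $0<\mu_0\le2(1-m-\bar K\ell/4)$, we have

$$\mu_0'-\mu_0=\bar K\ell\,(1-m-\bar K\ell/4)\ge\ell\mu_0.$$

Moreover $\mu_0\mu_1\le(1-\bar Kc)(1+c)\le1-\bar K\ell^2\le1-\Delta^2$. Therefore

$$\mu_0\mu_1\le(1+S)\mu_0',\qquad(1+S)\mu_0\mu_1\le\mu_1'.\tag{8}$$

In particular $M'$ is positive definite. At fixed $S$, the bounds (8) hold for all smaller positive $\ell$ as well. They give

$$\begin{aligned}\frac{\mu_0\mu_1}{\bar K}\frac{d}{d\ell}\ln\frac{\det M'}{\det M}&=m^2+m+K\ell-\mu_0\mu_1\Big[\frac{m'}{\mu_0'}+\frac{(K+1)\ell}{2\mu_1'}\Big]\\&\ge m(m-S)+\frac{S\ell}2\Big[\frac{K+1}{1+S}-\bar K\Big]>0,\end{aligned}$$

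because $\bar KS<1$. The two states agree at $\ell=0$, so $\det M'>\det M$.

To compare energies, note that a uniformly chosen entry of $R'$ equals $S'=(m'-\Delta)/K$ or $S'+\Delta$. It has the same mean and variance as a variable which equals $c$ with probability $\bar K/(2K)$ and $S$ otherwise. For $K=3$ the two laws coincide. For $K>3$ we have $S<S'<c<S'+\Delta$. The quadratic which interpolates $\phi$ at $S,S',c$ then lies below $\phi$ at $S'+\Delta$, since $\phi'''\ge0$ on $[0,1)$. In both cases

$$\sum_{i,j}\phi(R'_{ij})\ge K^2\phi(S)+\tfrac12K\bar K\,[\phi(c)-\phi(S)].$$

Hence $E'-E\le K\bar K[\phi(S)+\phi(-S)-\phi(c)-\phi(-c)]\le0$. This contradicts minimality.

The second step concerns the stiffness against specialization,

$$\tau=1/\mu_1-\psi''(S).$$

Replace $R$ by $R+\Delta\Pi$ at fixed $Q$, where now $0<\Delta<\sqrt{\mu_1}$ is arbitrary. The Taylor series of $\psi$ about $S$ converges at the new entries and has nonnegative coefficients. All sums $\sum_{ij}\Pi_{ij}^k$ are nonnegative. For $k=1,2,3$ they equal $0$, $\bar K$ and $\bar K\theta$, where $\theta=1-2/K$. Minimality therefore implies

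$$\psi''(S)\Delta^2+\tfrac13\theta\,\psi'''(S)\Delta^3\le-\ln(1-\Delta^2/\mu_1).$$

Since $\theta\psi'''(S)>0$, small values of $\Delta$ force $\tau>0$. Put $t=\mu_1\tau\in(0,1]$. The choice $\Delta=\sqrt{\mu_1}/2$, with $24(\ln\frac43-\frac14)<0.905$, gives

$$\theta\mu_1^{3/2}\psi'''(S)\le0.905+6t.\tag{9}$$

The third step treats all remaining directions. A perturbation orthogonal to the symmetric ones can be written as

$$Y=X+pe^T+e\hat p^T,\qquad q_{ij}=\tilde q_{ij}+w_i+w_j\quad(i\ne j).$$

Here $X=\Pi X\Pi$, the vectors $p,\hat p,w$ are orthogonal to $e$, and $\tilde q$ is symmetric with zero diagonal and zero row sums. The first variation $\dot M$ of $M$ satisfies

$$\Pi\dot M\Pi=\tilde q-2\Pi\operatorname{diag}(w)\Pi,\qquad \dot Me=\sqrt K\theta w-mp.$$

We also have $|q|^2=|\tilde q|^2+2K\theta|w|^2$ and $|\Pi\dot M\Pi|^2=|\tilde q|^2+4\theta|w|^2$. With $b=-\mu_1^2\psi''(C)$, the second variation of (6) is thus

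$$\begin{aligned}&2\tau|X|^2+2\big(\tau+K\psi'(C)\big)|\hat p|^2+\frac{1-b}{\mu_1^2}|\tilde q|^2\\&\qquad+\frac{2K\theta}{\mu_1^2}\Big(\frac2K-b\Big)|w|^2+2\tau|p|^2+\frac{2|\sqrt K\theta w-mp|^2}{\mu_0\mu_1}.\end{aligned}$$

Minimizing over $p$ shows that this form is positive definite provided that

$$b<1\qquad\text{and}\qquad b<\frac2K+\frac{\theta t\mu_1}{m^2+t\mu_0}.\tag{10}$$

If $C\ge0$, then $b\le0$ and (10) holds. Otherwise $C=-c$ with $0<c\le S$, by the first step. Then $\mu_1>1$, $m<1$ and $\mu_0<1-m^2$. Equation (7) gives

$$m+c/S=\mu_1\psi'(-c)/\psi'(S)\le\mu_1.$$

It follows that $Kc=m\,(c/S)\le(1+c)^2/4$, and hence $c<0.102$. Only the odd terms of (2) contribute positively to $b$, and a termwise comparison yields

$$b\le\mu_1^2c\,\psi'''(S),\qquad b\le\mu_1^2(c/S)\,\psi''(S)=\mu_1(c/S)(1-t).\tag{11}$$

If $t\le0.18$, then (9) and the first bound in (11) give $Kb\le1.985\,\mu_1^{5/2}/(4\theta)<1.9$. This implies (10).

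If $t>0.18$, we use $\mu_1c/S\le(1+S)(1+S-m)\le1-\theta m$. The second bound in (11) gives

$$b\le2/K+\theta(1-m)(1-t)<1.$$

In this range $(1-t)^2/4<t$, so

$$(1-m)(1-t)\big[t+m^2(1-t)\big]\le(1-m)t+m(1-t)^2/4<t.$$

As $m^2+t\mu_0\le t+m^2(1-t)$, condition (10) follows again. The Hessian is therefore positive definite transversally to the symmetric states. The same is evident at $\alpha=0$, where $(I,0)$ is the only minimizer.

We can now prove (a) and (b). Near a symmetric equilibrium state, and for nearby $\alpha$, the function $F_\alpha$ is strictly convex on each slice orthogonal to the symmetric states. By invariance, the symmetric point of each slice is critical within that slice. Hence all nearby critical points are symmetric. For bounded $\alpha$ the pairs ($\alpha$, equilibrium state) form a compact set, because $-\ln\det M\le\alpha\sup E$ on them. This proves (a) on bounded intervals of $\alpha$.

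As $\alpha\to\infty$, the equilibrium values of $E$ tend to $\inf E=0$. On the other hand, $E$ is uniformly continuous and is bounded away from zero when $R\Pi=0$. To see the latter, choose $k\ge3$ with $c_k>0$ and contract the tensor in (3) with $(\mathbf B_1-\mathbf B_2)\otimes\mathbf B_1^{\otimes(k-1)}$. Thus $|R\Pi|$ is bounded below for large $\alpha$. This completes (a) and shows that $\alpha_c<\infty$.

As $\alpha\to0$ the equilibrium states tend to $(I,0)$, so (a) gives $\alpha_c>0$. Taking limits from both sides gives coexistence at $\alpha_c$. For $\alpha$ slightly above $\alpha_c$, a minimizer among the symmetric states lies near a symmetric equilibrium state of $F_{\alpha_c}$. By convexity on the slices it is a local minimum among all states. This proves (b).

Under the hypothesis of (c), $c_k=0$ for odd $k\ge3$. For $\alpha>0$ the function $\psi$ is then strictly convex and $\psi''$ is convex. Consider an equilibrium state with $R=r\mathbf 1^T$. Perturbations $Y=vw^T$ with $w\perp e$ and $q=0$ in (6) show that $M^{-1}\succeq\operatorname{diag}\psi''(r_i)$.

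Let $z'$ arise from $z$ by permuting the student units. Add the identities (6) based at $z$ and at $z'$; the left-hand sides vanish. The two middle terms of (6) contribute at least

$$K\sum_i\Big\{[\psi''(r_i)+\psi''(r_i')](r_i-r_i')^2-2[\psi'(r_i)-\psi'(r'_i)](r_i-r_i')\Big\},$$

which is nonnegative by convexity of $\psi''$. The other terms are nonnegative too, so they vanish. Hence $Q=Q'$ and $M=M'$. Thus $Q$ and $rr^T$ are permutation invariant, and for $K\ge3$ this makes $z$ symmetric. Non-symmetric equilibrium states therefore have $R\Pi\ne0$. Part (a), compactness and the bound for large $\alpha$ make this uniform, which completes the proof of Theorem 1. ∎

The trial states of the first two steps are site symmetric. Parts (a) and (b) consequently hold within the ansatz of [4,6] as well.

We turn to large ReLU networks, $g(x)=\max(x,0)$. Here [6]

$$\phi(\rho)=\frac\rho4+\frac{\sqrt{1-\rho^2}+\rho\arcsin\rho}{2\pi},\qquad\psi''(\rho)=\frac a{\sqrt{1-\rho^2}},\quad a=\frac\alpha{2\pi}.$$

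From now on $K$ is large, and the constants in $O(\cdot)$ and $\lesssim$ are absolute.

A minimizer among the symmetric states is a critical point with $\mu_0\le\mu_1\le3/2$ and $|S|\le K^{-1/2}$. At this point $\Lambda(R_{ij},S)\lesssim\alpha Y_{ij}^2$. By (6), it is the only equilibrium state for $\alpha\le\alpha_1$, where $\alpha_1>0$ is an absolute constant.

For $\alpha\in[\alpha_1,7]$ put $m=1+u_1/K$ and $\mu_0=u_2/K$, so that $C=(m^2-1+\mu_0)/(K-1)$. Then (7) becomes

$$u_2\psi'(S)=m,\qquad K[\psi'(S)-\psi'(C)]=u_1/u_2+1/\mu_1.$$

These equations are analytic in $1/K$. At $1/K=0$ they have the nondegenerate solution $u_2=4/\alpha$, $u_1=u_2(a-1)$. The implicit function theorem provides a symmetric critical point $z^0(\alpha)$ with $C=O(K^{-2})$ and

$$\tau=1-a+(2u_1+u_2-a/2)K^{-2}+O(K^{-3}).$$

This $\tau$ decreases strictly with $\alpha$, so we may replace $\alpha$ by the parameter $\eta$ defined by

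$$K^2\tau=\frac1{15}-\frac1K\Big(\frac{22}{75}+\eta\Big).\tag{12}$$

The range $|\eta|\le1$ is a window $\alpha=2\pi+(4-17\pi/15)K^{-2}+O(K^{-3})$. We count unit $i$ as specialized if $\max_jR_{ij}>S+1/(5K)$, with $S$ taken from $z^0$. Let $n$ be the number of such units. Site-symmetric states have $n=0$ or $n=K$, however the units are labelled.

**Theorem 2.** *For the ReLU there are constants $K_0,L,\kappa_0>0$ such that the following holds for $K\ge K_0$.*

*(a) If $\eta\le-LK^{-1/2}$, the only equilibrium state is $z^0$. If $LK^{-1/2}\le\eta\le1$, every equilibrium state has $\eta/7\le n/K\le113\eta$. If $2/75\le\eta\le1$, it has $n/K=1-O(K^{-1/4})$. In particular,*

$$\alpha_c=2\pi+\Big(4-\frac{17\pi}{15}\Big)K^{-2}+O(K^{-3}),$$

*and no equilibrium state is site symmetric for $LK^{-1/2}\le\eta\le1/200$.*

*(b) If $\eta\le K^{-2/5}$, every equilibrium state satisfies*

$$\varepsilon_g=\varepsilon_g(z^0)-\frac{n+O(K^{-1/10})}{25\pi K^3}.\tag{13}$$

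*The equilibrium learning curve $\varepsilon_g(\alpha)$ jumps at $\alpha_c$ and has at least $\kappa_0\ln K$ discontinuities in the window $|\eta|\le1$.*

We first confine the possible competitors of $z^0$. Let $\eta\le1$, so that $\tau>0$, and let $z$ be any state with $\delta F=F_\alpha(z)-F_\alpha(z^0)\le0$. Denote the row norms of $Y$ by $r_i$, and put $p=Ye$ and $\hat p=Y^Te$. With $V(u)=2\Lambda(S+u,S)-\psi''(S)u^2$ we have

$$\delta F=\sum_{i\ne j}\Lambda(Q_{ij},C)+\tau|Y|^2+K\psi'(C)|\hat p|^2-\sum_{i,j}V(Y_{ij})+\operatorname{tr}h(D),\tag{14}$$

$$\delta M=M-M^0=q-m(pe^T+ep^T)-YY^T.\tag{15}$$

The first sum in (14) is at least $a|q|^2/2$. The part of $2\psi(\rho)$ of degree above two is an even series $a\rho^4/12+\dots$ with positive coefficients of sum $a(\pi-3)<1/6$. The function $V$ is the remainder of its second order Taylor expansion at $S=O(1/K)$. Treating $|u|\le1/2$ and $|u|>1/2$ separately, we obtain

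$$V(u)\le u^4/6+O(|u|^3/K).$$

Let a subscript minus denote the negative part. From $\delta M\succeq-(M^0)^{1/2}D_-(M^0)^{1/2}$ and $h(-u)\ge u^2/2$ for $0\le u<1$ we get

$$2\mu_1^2\operatorname{tr}h(D)\ge\sum_i(\delta M_{ii})_-^2\ge\frac34\sum_ir_i^4-O(|p|^2/K),$$

where we used $\delta M_{ii}=-r_i^2-2mp_i/\sqrt K$. Applying this to two thirds of the last term in (14) gives

$$|q|^2+K|\hat p|^2+\operatorname{tr}h(D)+\tau|Y|^2+\sum r_i^4\lesssim K^{-1}\Big(\sum r_i^3+|p|^2\Big).$$

Since $|p_i|\le r_i\le2$, the right side is $\lesssim K^{-1/2}(\sum r_i^4)^{1/2}$. The left side is therefore $O(1/K)$, which implies $|Y|=O(1)$ and $|D|^2\lesssim\operatorname{tr}h(D)$. Applying (15) to $e$ now yields $|p|\lesssim|q|+|D|+|\hat p|$, so the term $|p|^2/K$ can be absorbed. Young's inequality for $r_i^3/K$ leaves

$$|q|^2+|p|^2+K|\hat p|^2+|D|^2+\tau|Y|^2+\sum r_i^4\lesssim K^{-2}|Y|^2.\tag{16}$$

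Thus $z=z^0$ unless $Y\ne0$ and $\tau=O(K^{-2})$. In that case $a$, $m$ and $\mu_1$ all equal $1+O(K^{-2})$. Introduce the matrix $y=KY$ with rows $y_i$, and put

$$\gamma_i=|y_i|^2,\qquad\nu=\sum\gamma_i,\qquad\bar\gamma=\nu/K,\qquad\varrho=\nu K^{-3/2}.$$

By (16), $\sum\gamma_i^2\lesssim\nu$, and so $\nu\lesssim K$. Consequently $|Y_{ij}|\lesssim K^{-3/4}$ and $|q|,|D|\lesssim K^{-3/2}$. For small $u$,

$$V(u)=\frac{1+O(K^{-2})}{3K}u^3+\frac{1+O(K^{-2})}{12}u^4+O(|u|^5/K+u^6).$$

In this range of $\alpha$, every state which obeys (16) therefore satisfies

$$K^4\delta F=K^4\Big(\frac{|q|^2+|D|^2}2+K\psi'(C)|\hat p|^2\Big)+K^2\tau\nu-\sum_{i,j}\Big(\frac{y_{ij}^3}3+\frac{y_{ij}^4}{12}\Big)+O(\varrho).\tag{17}$$

Next we eliminate $q$ and $D$. Let $\tilde\gamma=\gamma-\bar\gamma\mathbf 1$ and $v=|\tilde\gamma|^2/K$, and define

$$T_1=-(\tilde\gamma\mathbf 1^T+\mathbf 1\tilde\gamma^T)/K,\qquad T=\Pi\operatorname{diag}(\gamma)\Pi=\operatorname{diag}(\gamma)+T_1-\bar\gamma ee^T.$$

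Then $|T_1|^2=2v$ and $|T|^2=\sum\gamma_i^2-2v-\bar\gamma^2$. Take the scalar products of (15) with $T$ and with $ee^T$, and use $q_{ii}=0$. The result is

$$\operatorname{tr}T_1q-\mu_1\operatorname{tr}TD=K^{-2}\sum\gamma_i^2-2K^{-1/2}\tilde\gamma^TY\hat p+\bar\gamma\mu_0\,e^TDe+2m\bar\gamma\,e^T\hat p.$$

After multiplication by $K^2$, the second and third terms on the right are $O(\varrho)$, by (16) and $\mu_0\lesssim1/K$. The modulus of the last one is then at most $K^5\psi'(C)|\hat p|^2+O(\bar\gamma^2/K)$. Now expand the inequalities

$$|K^2q-T_1|^2\ge0,\qquad|K^2D+T|^2\ge K^4(e^TDe)^2.$$

They show that the first term of (17) is at least $\frac12\sum\gamma_i^2+\frac12\bar\gamma^2+\frac12K^4(e^TDe)^2-O(\varrho)$. With (12) this gives

$$K^4\delta F\ge\sum_iW(y_i)-\Big(\frac{22}{75}+\eta\Big)\bar\gamma+\frac{\bar\gamma^2}2+\frac{K^4}2(e^TDe)^2-O(\varrho),\tag{18}$$

where, with $d=2/5$,

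$$W(u)=\frac5{12}|u|^2(|u|-d)^2+\frac13\Big(|u|^3-\sum_ju_j^3\Big)+\frac1{12}\Big(|u|^4-\sum_ju_j^4\Big).$$

If $\eta<-1$, then (18) remains true with $\eta$ replaced by $-1$. We may thus take $|\eta|\le1$ in the lower bounds.

The function $W$ vanishes at $0$ and at the points $d\,\mathbf e_j$, where the $\mathbf e_j$ are the coordinate vectors. Let $\zeta$ be the displacement of $u$ from the nearest zero. We have

$$|u|^3-\sum u_j^3\ge|u|^2\big(|u|-\max_ju_j\big),\qquad|u-d\,\mathbf e_j|^2=(|u|-d)^2+2d(|u|-u_j).$$

Considering $|u|\le d/2$ and $|u|>d/2$, we find $W(u)\ge2\kappa|\zeta|^2$ with an absolute $\kappa\in(0,1/30]$. Up to $O(|\zeta|^3)$, the function $W$ equals $\omega_0|\zeta|^2$ near $0$ and $\omega_1|\zeta|^2-d^2\zeta_j^2$ near $d\,\mathbf e_j$, where

$$\omega_0=1/15,\qquad\omega_1=\omega_0+d^2=17/75.$$

The set $A$ of specialized units consists of the rows whose nearest zero is some $d\,\mathbf e_{j(i)}$, with ties resolved in favour of $0$. Clearly $n\lesssim\nu$. From (18) and $\delta F\le0$ we get $\sum|\zeta_i|^2\lesssim\nu/K$, and hence

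$$\nu=nd^2+2d\sum_{i\in A}\zeta_{ij(i)}+\sum_i|\zeta_i|^2=nd^2+O(\nu K^{-1/2}).\tag{19}$$

So $n=0$ only if $z=z^0$. With $x=n/K$ we have $\bar\gamma=d^2x+O(xK^{-1/2})$ and $\varrho\lesssim xK^{-1/2}$.

The rows cannot sit exactly at the zeros of $W$, because (16) makes the row and column sums of $y$ small. To quantify the cost, note that for $i\in A$ and any vector $\lambda_i$,

$$W(y_i)-\kappa\zeta_{ij(i)}^2\ge\lambda_i\cdot\zeta_i-\frac{|\lambda_i|^2}{4\omega_1}-O\big(|\lambda_i|^3+\lambda_{ij(i)}^2\big).$$

For $|\zeta_i|\ge|\lambda_i|/\kappa$ this follows from $W\ge2\kappa|\zeta|^2$. Otherwise it follows from the quadratic expansion of $W$. For $i\notin A$ the same bound holds with $\omega_0$ in place of $\omega_1$ and without the terms involving $j(i)$.

Choose a set $A'$ of $n$ columns containing all $j(i)$, and take

$$\lambda_{ij}=-\frac{2d}K\big[\omega_1\mathbb 1_A(i)+\omega_0(\mathbb 1_{A'}(j)-x)\big].$$

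By (16), $|\sum\lambda_{ij}y_{ij}|\lesssim\sqrt{nK}\,(|p|+|\hat p|)\lesssim\varrho$. Therefore

$$\sum_i\lambda_i\cdot\zeta_i=2d^2x\,[\omega_1+\omega_0(1-x)]+O(\varrho).$$

Since $|\lambda_i|^2=4d^2[\omega_1^2\mathbb 1_A(i)+\omega_0^2x(1-x)]/K$, the subtracted quadratic terms add up to at most $d^2x[\omega_1+\omega_0(1-x)]$. The error terms add up to $O(\varrho)$. We insert this in (18) and use $\omega_0+\omega_1=22/75$ and $d^2/2-\omega_0=1/75$. The result is the lower bound

$$K^4\delta F\ge d^2\Big(-\eta x+\frac{x^2}{75}\Big)+\kappa\,\Xi-O(xK^{-1/2}),\qquad\Xi=\sum_{i\in A}\zeta_{ij(i)}^2+K^4(e^TDe)^2.\tag{20}$$

For an upper bound, let $|\eta|\le1$ and let $A$ be any set of $n\ge1$ units. Put $y'=d\,\Pi\operatorname{diag}(\mathbb 1_A)\Pi$ and $G=y'y'^T$, and form $\gamma$, $v$ and $T_1$ from the rows of $y'$. Define a trial state by letting $K^2q$ be the off-diagonal part of $T_1$ and

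$$Y=y'/K+pe^T,\qquad p=qe/m.$$

Then $e^Tp=0$ and $\hat p=0$, and (15) gives

$$K^2\mu_1D=K^2\delta M=(2/K)\,\Pi\operatorname{diag}(\tilde\gamma)\Pi-G-K^2pp^T.$$

This state is admissible and obeys (16). It has $K^4(|q|^2+|D|^2)/2=|G|^2/2-v+O(x/K)$.

The entries of $y'$ are $d[\delta_{ij}\mathbb 1_A(i)-(\mathbb 1_A(i)+\mathbb 1_A(j)-x)/K]$, and $y_{ij}-y'_{ij}=O(|\tilde\gamma_i|K^{-2})$. The eigenvalues of $y'$ are $d$ with multiplicity $n-1$, then $d(1-x)$, and otherwise zero. Up to errors $O(x/K)$, we therefore have

$$\nu=d^2[n-1+(1-x)^2],\qquad|G|^2=d^4[n-1+(1-x)^4],$$

$$v=d^4x(1-x),\qquad\sum y_{ij}^k=d^k[n-kx(2-x)]\quad(k=3,4).$$

In (17) the extensive terms cancel, since $d^2/15-d^3/3+5d^4/12=0$. What remains is

$$K^4\delta F_{\rm trial}=d^2\Big(-\eta x+\frac{6(2-x)^2-5}{75}\,x^2\Big)+O(xK^{-1/2}).\tag{21}$$

The bounds (20) and (21) have the same linear term, and they also agree at $x=1$. Choose $L$ so that their error terms are at most $d^2LxK^{-1/2}/2$. For $\eta\le-LK^{-1/2}$, (20) forces $n=0$ and hence $z=z^0$.

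For $LK^{-1/2}\le\eta\le1$, the trial state with $n=\lfloor\eta K\rfloor$ has $K^4\delta F\le-0.24\,d^2\eta^2$. Every equilibrium state then satisfies $-3\eta x/2+x^2/75\le-0.24\,\eta^2$, which implies $\eta/7\le x\le113\eta$. For $\eta\ge2/75$, comparison with the trial state $n=K$ gives $(1-x)^2\lesssim K^{-1/2}$. This proves (a).

For (b), let $\eta\le K^{-2/5}$. Then (20) gives $n\lesssim K^{3/5}$, and we may assume $n\ge1$. Comparing an equilibrium state with the trial state of the same $n$ yields $\Xi\lesssim x^2+xK^{-1/2}$. From (4) and (15),

$$\alpha[E(z^0)-E(z)]=\operatorname{tr}h(D)-\delta F-\operatorname{tr}D,\qquad\operatorname{tr}D=-\frac{|Y|^2+2m\,e^T\hat p}{\mu_1}+\Big(1-\frac{\mu_0}{\mu_1}\Big)e^TDe.$$

Both $\operatorname{tr}h(D)$ and $\delta F$ are $O(K^{-3})$. By (16) and the first equality in (19),

$$\alpha K^2[E(z^0)-E(z)]=nd^2+O\big(\sqrt{n\,\Xi}+\sqrt x\big)=nd^2+O(K^{-1/10}).$$

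Since $\varepsilon_g=E/(2K)$ and $\alpha=2\pi+O(K^{-2})$, this is (13).

By (13) and compactness, the set of $\eta\in[-1,K^{-2/5}]$ at which some equilibrium state has a given $n$ is closed. An interval on which $n$ is not constant therefore contains a point where two values of $n$ coexist, and with them two values of $\varepsilon_g$. Equilibrium values of $E$ are nonincreasing in $\alpha$, by (4), so the learning curve jumps at such a point.

By (a), the ranges of $n$ at the points $\eta_l=1000^lLK^{-1/2}$, $l=0,1,\dots$, are pairwise disjoint. The number of these points below $K^{-2/5}$ is of order $\ln K$, which gives the stated number of jumps. Finally, Theorem 1 provides a symmetric and a non-symmetric equilibrium state at $\alpha_c$. The former has $n=0$, because $n<K$ there, and the latter has $n\ge1$. This completes the proof of Theorem 2. ∎

In summary, symmetry breaking in soft-committee machines with $K\ge3$ units is discontinuous at high temperature, for sigmoidal and rectifying activations alike. In the ReLU case the discontinuity is weak. A specializing unit gains an overlap of about $2/(5K)$, and $\alpha_c$ precedes the instability $\tau=0$ by only about $2\pi/(15K^2)$. This may explain why it was not seen numerically, and it is consistent with the continuous transition found for $K\to\infty$ in [6,8].

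Cascades of transitions have been predicted for teachers whose features have unequal strengths [13,14]. In Theorem 2 all teacher units are equivalent, and the division into specialized and unspecialized student units is spontaneous.

Several questions remain open. Theorem 1 establishes a jump of the overlaps, while a jump of $\varepsilon_g$ itself has been proved here only for large ReLU networks, with a threshold $K_0$ that we have not computed. We expect the number of steps in Theorem 2 to be proportional to $K$, but have proved only a logarithmic bound. We have not revisited $K=2$, where $\theta=0$ and the cubic term is absent. The validity of site symmetry for sigmoidal units and the extension to finite temperatures also deserve further study.
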